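# The Cost of Equal Allocation in Locally Convergent Random Search for Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

This article determines how much a better sampling scheme can improve a locally convergent random-search algorithm that allocates observations equally. We fix the dimension $d$, assume that the level set of the starting solution has at most $n$ elements and that the output variance is at most $\sigma^2$, and ask for an $\varepsilon$-local minimizer with probability $2/3$. For every $d\ge4$, the best worst-case effort under equal allocation is of order $n+n^{(d-3)/(d-1)}\sigma^2/\varepsilon^2$, up to a factor $\log n$. Allowing the sample size to decrease lowers the exponent to at most $1/3$, and to at most $1/4$ when $d=4$. No exponent below $1/3$ holds in all dimensions. For $d=2,3$, equal allocation already makes the coefficient of $\sigma^2/\varepsilon^2$ polylogarithmic. The lower bounds use independent normal outputs and a level-set margin of at most $\varepsilon n^{1/(d-1)}$.

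Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Local search, simulation-allocation rules, minimax lower bounds

## 1. INTRODUCTION

An algorithm for discrete optimization via simulation (DOvS) must decide which solutions to examine and how long to simulate each one. Hong and Nelson [2007] assign the first decision to a sampling scheme and the second to an estimation scheme. They give conditions on the two under which the algorithm converges to the set of local minimizers, provided that a level set of the starting solution is finite. Sampling schemes can then be designed for speed without endangering convergence.

The simplest estimation scheme, and the one used in their experiments, is equal allocation: all solutions compared on an iteration have the same number of observations. Because the starting solution is always among them and observations accumulate, this number never decreases. We ask what the best possible sampling scheme can achieve under this rule, and whether another rule can achieve more.

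If the level set has $n$ elements, moving from neighbor to neighbor finds a local minimizer to tolerance $\varepsilon$ with $O(n(1+\sigma^2/\varepsilon^2)\log n)$ observations. We show that for $d\ge4$, and a small level-set margin, the best sampling scheme reduces the worst-case coefficient of $\sigma^2/\varepsilon^2$ from $n$ to $n^{(d-3)/(d-1)}$, ignoring logarithms, and no further. An algorithm that lowers its sample size once reduces it to $n^{1/3}$. In ten dimensions the exponents are $7/9$ and $1/3$.

The reason is that a valley can be shallow near the starting solution and deep farther on. Finding it requires large samples, while following it requires only small ones. Under equal allocation the small samples must come first, when they are of no use.

Local search without noise has been studied thoroughly. Aldous [1983] combined random sampling with descent, and obtained a lower bound by hiding the minimizer with a random walk. Llewellyn et al. [1989] used separators. Aaronson [2006] and Zhang [2009] proved randomized lower bounds on grids, and we adopt their hidden paths, including Zhang's use of a clock coordinate. With noise, Nguyen et al. [2019] give upper bounds for local search on graphs under convexity-type conditions. Finite-sample bounds are also known for convex DOvS [Zhang et al. 2020], global DOvS [Hu and Hu 2026], continuous simulation optimization [Du and Hong 2026], and stochastic gradient methods [Arjevani et al. 2023]. We know of no earlier lower bound for equal allocation that grows with the level set and covers every sampling scheme.

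The closest work in technique is Arias-Castro et al. [2008]. Building on Benjamini et al. [1998], they show that a faint random path is undetectable when two independent copies of it rarely meet. Their observations are taken nonadaptively at all sites. We apply their argument to the shallow part of a valley and combine it with separate arguments for adaptive search in the deep part. Our matching algorithm uses a noisy lattice version of the parallel trap of Bubeck and Mikulincer [2020] and Hollender and Zampetakis [2023].

Section 2 formulates the problem. The lower bound for equal allocation is proved in Section 3 and attained in Section 4. Section 5 treats unrestricted allocation, and Section 6 draws the consequences for the COMPASS algorithm.

## 2. SIMULATION EFFORT AND EQUAL ALLOCATION

We wish to minimize $g(\mathbf x)$ over $\Theta\subset\mathbb Z^d$, starting from $\mathbf x_0\in\Theta$. Two feasible solutions are *neighbors* if they are at Euclidean distance 1. We call $\mathbf x$ an *$\varepsilon$-local minimizer* if $g(\mathbf y)>g(\mathbf x)-\varepsilon$ for all its neighbors $\mathbf y$.

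*Assumption* 1. The level set $\mathcal L=\{\mathbf x\in\Theta:g(\mathbf x)\le g(\mathbf x_0)+\delta_0\}$ has at most $n$ elements. We call $\delta_0>0$ the *margin*.

*Assumption* 2. The observations at each $\mathbf x\in\Theta$ are independent and identically distributed, with mean $g(\mathbf x)$ and variance at most $\sigma^2$, where $\sigma>0$.

Observations at different solutions may be dependent. An algorithm knows $\Theta,\mathbf x_0,n,\delta_0,\sigma$ and $\varepsilon$. It takes observations adaptively, may randomize, and finally reports a solution. It has *budget* $B$ if it never takes more than $B$ observations.

*Condition* 1 (*Equal Allocation*). On iteration $k$ the algorithm chooses a finite set $\mathcal E_k\subset\Theta$ and an integer $N_k\ge N_{k-1}$, both of which may depend on the entire past. It then brings the number of observations of every solution in $\mathcal E_k$ up to $N_k$.

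Condition 1 does not restrict where the algorithm samples or how it uses its data.

Let $T$ be the smallest budget with which some algorithm reports an $\varepsilon$-local minimizer, with probability at least $2/3$, on every problem satisfying Assumptions 1 and 2. Let $T_{\rm eq}$ be the same quantity for algorithms satisfying Condition 1. We write $\kappa=\sigma/\varepsilon$. Positive constants $c,C,c_0,c_1,\dots$ depend only on $d$, and $n$ is always assumed larger than such a constant.

We use three standard facts (see Tsybakov [2009, Ch. 2] and Lattimore and Szepesvári [2020, Lemma 15.1]). First, total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\sqrt{\chi^2}$.

Second, let the mean functions $u,u'$ be determined by a random element $\xi$, and let observations be independent and normal with variance $\sigma^2$. If $P_u$ is the joint law of $\xi$ and an algorithm's record when the means are $u$, then

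$$\mathrm{KL}(P_u\Vert P_{u'})=\frac1{2\sigma^2}\,\mathrm E_u\sum_{\mathbf x}N(\mathbf x)\,[u(\mathbf x)-u'(\mathbf x)]^2,\tag{1}$$

where $N(\mathbf x)$ counts the observations at $\mathbf x$.

Third, the $\chi^2$ divergence of a mixture of laws $N(\mu,\sigma^2I)$ from $N(0,\sigma^2I)$ satisfies

$$1+\chi^2=\mathrm E\exp\left(\langle\mu,\mu'\rangle/\sigma^2\right),\tag{2}$$

where $\mu,\mu'$ are independent draws from the mixing distribution. This follows by squaring the likelihood ratio and integrating.

## 3. A LOWER BOUND FOR EQUAL ALLOCATION

All of our hard problems have $\Theta=\mathbb Z^d$, $\mathbf x_0=\mathbf 0$, and independent $N(g(\mathbf x),\sigma^2)$ observations. Let $m=d-1$. We write a solution as $(t,\mathbf z)$ with $\mathbf z\in\mathbb Z^m$, and call $t$ its *layer*. The background function is

$$f(\mathbf 0)=0,\qquad f(\mathbf x)=\delta_0+\varepsilon\Vert\mathbf x\Vert_1\quad(\mathbf x\ne\mathbf 0).$$

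Take points $\mathbf z_0=\mathbf 0,\mathbf z_1,\dots,\mathbf z_h$ and lattice boxes $A_1,\dots,A_h$ in $\mathbb Z^m$. Suppose that $A_t$ contains $\mathbf z_{t-1}$ and $\mathbf z_t$, and that $\Vert\mathbf z-\mathbf z_t\Vert_1\le s-1$ on $A_t$. The *valley* is the union of the sets $\{t\}\times A_t$. Define

$$g(t,\mathbf z)=\varepsilon\left(\Vert\mathbf z-\mathbf z_t\Vert_1-ts\right)\ \text{ in the valley},\qquad g=f\ \text{ elsewhere}.\tag{3}$$

LEMMA 3.1. *For the function* (3), *$\mathcal L$ consists of $\mathbf x_0$ and the valley. The solution $\mathbf x^*=(h,\mathbf z_h)$ is the global minimizer and the only $\varepsilon$-local minimizer.*

PROOF. Values in the valley are negative, and all other values except $g(\mathbf 0)$ exceed $\delta_0$. This identifies $\mathcal L$, and the smallest value is clearly at $\mathbf x^*$.

Every other solution has a neighbor that is better by at least $\varepsilon$. From $(t,\mathbf z)$ in the valley with $\mathbf z\ne\mathbf z_t$, step toward $(t,\mathbf z_t)$. From $(t,\mathbf z_t)$ with $0\le t<h$, step to $(t+1,\mathbf z_t)$. From any remaining solution, step toward $\mathbf 0$ and use $g\le f$. □

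For the rest of this section, suppose that $d\ge4$ and $\delta_0\le\varepsilon n^{1/m}$. Set

$$w=5^m,\qquad s=2m+1,\qquad h=\lfloor(n-1)/w\rfloor,\qquad D=\lceil n^{1/m}\rceil .$$

Let $\mathbf v$ be uniform on $[0,1)^m$. Let $U$ and $W$ be random walks from $\mathbf 0$ with steps uniform on $\{0,1\}^m$, and let $\mathbf v,U,W$ be independent. With the floor taken coordinatewise, define

$$\mathbf z_t=\lfloor t\mathbf v\rfloor+\begin{cases}U_{\min(t,\,2D-t)},&0\le t\le2D,\\ W_{t-2D},&2D<t\le h,\end{cases}$$

and $A_t=\{\mathbf z:\Vert\mathbf z-\mathbf z_t\Vert_\infty\le2\}$. Lemma 3.1 applies and gives $|\mathcal L|=1+wh\le n$.

We call layers $1,\dots,2D$ *shallow* and layers $2D+1,\dots,h$ *deep*. The walk $U$ retraces its steps, so the deep layers do not depend on it.

A binomial$(k,1/2)$ variable takes no value with probability above $k^{-1/2}$, and $\lfloor t\mathbf v\rfloor$ is uniform on $t^m$ points. Since $m\ge3$, for all $\mathbf z$ and all $k,t\ge1$,

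$$\Pr\{U_k=\mathbf z\}=\Pr\{W_k=\mathbf z\}\le k^{-3/2},\qquad \Pr\{\mathbf z\in A_t\}\le wt^{-m}.\tag{4}$$

Also, since $\Vert\mathbf z_t\Vert_\infty\le2t$ and $\delta_0\le\varepsilon D$,

$$|g-f|\le C\varepsilon\max(t,D)\quad\text{on layer }t.\tag{5}$$

The next lemma shows that an algorithm must examine order $n$ solutions to cross the deep layers, even without noise.

LEMMA 3.2. *Let $h'=h-2D$. Consider a procedure that is given $\mathbf v$, uses random numbers independent of $(\mathbf v,W)$, and asks adaptively for the exact value of $g$ at no more than $h'/(48w)$ solutions in the deep layers. It asks about $\mathbf x^*$ with probability at most $1/4$.*

PROOF. Fix $0\le j<h'$. Give a query in layer $2D+i$ the *$j$-weight* $w(i-j)^{-3/2}$ if $i>j$, and $0$ otherwise.

Consider a dummy run in which all queries beyond layer $2D+j$ are answered with $f$. Keep the longest initial segment of its queries with total $j$-weight at most $1/8$. Let $E_j$ be the event that this segment contains a valley solution beyond layer $2D+j$. The segment is determined by $\mathbf v$, $W_1,\dots,W_j$ and the random numbers. Hence (4) and Boole's inequality give $\Pr\{E_j\}\le1/8$.

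Let $\Lambda_j$ be the total $j$-weight of the actual run. The two runs ask the same queries up to and including the first valley solution beyond layer $2D+j$. Therefore, if the actual run asks about $\mathbf x^*$ and $\Lambda_j\le1/8$, then $E_j$ occurs.

Since $\sum_kk^{-3/2}<3$, each query contributes at most $3w$ to $\sum_j\Lambda_j$. Thus $\sum_j\Lambda_j\le h'/16$, and $\Lambda_j\le1/8$ for at least $h'/2$ values of $j$. It follows that

$$\frac{h'}2\Pr\{\text{the procedure asks about }\mathbf x^*\}\le\sum_j\Pr\{E_j\}\le\frac{h'}8.\qquad\square$$

Now fix an algorithm satisfying Condition 1, and let $N^*=c_1\kappa^2/D^2$. Its *coarse phase* consists of the iterations with $N_k\le N^*$. These precede all other iterations. Let $\tau$ be the record of the coarse phase, including the algorithm's random numbers. Let $P_u$ be the law of $(\mathbf v,W,\tau)$ when the observations have mean function $u$. We show that the coarse phase learns almost nothing about the deep layers.

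LEMMA 3.3. *If $c_1$ and $c_2$ are small enough and the budget satisfies $B\le c_2\kappa^2D^{m-2}$, then $\mathrm{TV}(P_g,P_f)\le1/4$.*

PROOF. Let $\bar g$ equal $g$ on the deep layers and $f$ elsewhere. We compare $g$ with $\bar g$, and then $\bar g$ with $f$.

Fix $\mathbf v$ and $W$. Let $R$ be the finite set of shallow solutions that lie in the valley for some value of $U$. The coarse phase takes at most $\lfloor N^*\rfloor$ observations of any solution. So $\tau$ is a function of the array of the first $\lfloor N^*\rfloor$ observations of every solution in $R$, and of variables independent of this array whose law is the same under $g$ and $\bar g$. It suffices to compare the two laws of the array.

Under $g$ the array is a normal mixture indexed by $U$. Let $U'$ be an independent copy of $U$, and let

$$J=\#\{1\le t\le D:\Vert U_t-U'_t\Vert_\infty\le4\}.$$

The valleys built from $U$ and $U'$ meet in at most $1+2J$ shallow layers, and in at most $w$ solutions per layer. By (2) and (5),

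$$1+\chi^2\le\mathrm E\,e^{\theta(1+2J)},\qquad\theta=CN^*\varepsilon^2D^2/\sigma^2=Cc_1 .$$

Let $0=t_0<t_1<\dots<t_k\le D$. Conditioning on $U'$ and applying (4) to the increments of $U$ shows that $t_1,\dots,t_k$ are all counted in $J$ with probability at most $\prod_i9^m(t_i-t_{i-1})^{-3/2}$. Summing over these times gives $\mathrm E\binom Jk\le K^k$, where $K=3\cdot9^m$. Hence

$$1+\chi^2\le e^\theta\sum_{k\ge0}\left[K(e^{2\theta}-1)\right]^k .$$

The right side does not depend on $\mathbf v$, $W$ or $n$, and tends to 1 as $\theta\to0$. For small $c_1$ we therefore have $\mathrm{TV}(P_g,P_{\bar g})\le1/8$.

Under $P_f$ the record is independent of $(\mathbf v,W)$. By (1), (4) and (5),

$$\mathrm{KL}(P_f\Vert P_{\bar g})\le\frac B{2\sigma^2}\max_{t>2D}\,wt^{-m}(C\varepsilon t)^2\le Cc_2 .$$

For small $c_2$ this gives $\mathrm{TV}(P_{\bar g},P_f)\le1/8$. □

We can now state and prove the main result.

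THEOREM 3.4. *Let $d\ge4$ and $0<\delta_0\le\varepsilon n^{1/(d-1)}$. Then $T\ge cn$ and*

$$T_{\rm eq}\ge c\left(n+n^{(d-3)/(d-1)}\,\frac{\sigma^2}{\varepsilon^2}\right).$$

*Both bounds hold already for problems on $\mathbb Z^d$ with independent normal outputs and a unique local minimizer.*

PROOF. By Lemma 3.1, an algorithm succeeds on our random problem only if it reports $\mathbf x^*$.

Any algorithm with budget $B$ can be imitated by a procedure of the kind in Lemma 3.2 with at most $B+1$ queries. The procedure generates $U$ and the noise itself, and it queries the reported solution last. Since $h'\ge cn$, we obtain $T_{\rm eq}\ge T\ge cn$.

Now let the algorithm satisfy Condition 1 with budget $B=c_2\kappa^2n/D^2$. Lemma 3.3 applies because $n\le D^m$. Every solution simulated after the coarse phase ends with more than $N^*$ observations, so there are at most $B/N^*=c_2n/c_1$ such solutions. Decrease $c_2$, if necessary, so that this number is at most $h'/(48w)-1$.

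The likelihood of $\tau$ is a product of normal densities, one for each observation. The factors from shallow layers involve only $(\mathbf v,U)$, and the others involve only $(\mathbf v,W)$. Consequently, the conditional law of $U$ given $(\mathbf v,W,\tau)$ depends only on $(\mathbf v,\tau)$.

Consider the following procedure, with input $(\mathbf v,\tau)$. It draws $U$ from this conditional law, after which it knows $g$ outside the deep layers. It then continues the algorithm from $\tau$, querying deep values when they are needed and adding its own noise. Finally it queries the reported solution, if that solution is deep. It makes at most $h'/(48w)$ queries.

Let $\varphi(\mathbf v,W,\tau)$ be the probability that this continuation reports $\mathbf x^*$. The success probability of the algorithm is $\int\varphi\,dP_g$. Under $P_f$ the record $\tau$ is independent of $(\mathbf v,W)$, so Lemma 3.2 gives $\int\varphi\,dP_f\le1/4$. By Lemma 3.3, $\int\varphi\,dP_g\le1/2$.

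The algorithm therefore fails with probability at least $1/2$ on some realization of $g$. Since $n/D^2\ge n^{(d-3)/(d-1)}/4$, the theorem follows. □

## 4. ATTAINING THE BOUND

To estimate a solution to *precision* $\eta$, divide its first

$$\nu(\eta)=\lceil4\sigma^2/\eta^2\rceil\,\lceil C\log n\rceil$$

observations into $\lceil C\log n\rceil$ equal batches, and let $\hat g$ be the median of the batch means. By the Chebyshev and Hoeffding inequalities, $\Pr\{|\hat g-g|>\eta\}\le n^{-d-2}$ when $C$ is large.

Each algorithm below uses precisions from a fixed list of at most $3n$ values. As long as its estimates are accurate, it stays within $\ell_\infty$ distance $4n$ of $\mathbf x_0$. By Boole's inequality, all estimates in this region and at these precisions are accurate with probability at least $5/6$. We argue on this event throughout. To enforce the budget, we stop an algorithm before any iteration that would exceed the stated bound. An algorithm whose values of $\eta$ never increase satisfies Condition 1.

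Our first procedure explores a connected part of a level set.

**Procedure Flood$(\mathbf x,\eta)$**

*Step* 1. Let $F=\{\mathbf x\}$ and estimate $\mathbf x$. All estimates have precision $\eta$.

*Step* 2. Estimate the neighbors of $F$, and add to $F$ every neighbor $\mathbf z$ with $\hat g(\mathbf z)\le\hat g(\mathbf x)+2\eta$. Repeat until nothing is added.

*Step* 3. Return $F$ and a solution $\mathbf y\in F$ with the smallest estimate.

LEMMA 4.1. *Every $\mathbf z\in F$ satisfies $g(\mathbf y)-2\eta\le g(\mathbf z)\le g(\mathbf x)+4\eta$. Every neighbor $\mathbf z$ of $F$ outside $F$ satisfies $g(\mathbf z)>g(\mathbf y)$. At most $(2d+1)|F|$ solutions are estimated.*

PROOF. For $\mathbf z\in F$ we have $\hat g(\mathbf y)\le\hat g(\mathbf z)\le\hat g(\mathbf x)+2\eta$, which gives the first claim. For a rejected neighbor, $g(\mathbf z)>\hat g(\mathbf x)+\eta\ge\hat g(\mathbf y)+\eta\ge g(\mathbf y)$. Only $F$ and its neighbors are estimated. □

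The second procedure is the parallel trap. Fix $F\subset\Theta$. Let $Q$ be a lattice box and $\mathbf x\in F\cap Q$. We call $(\mathbf x,Q)$ a *trap of slope* $\alpha\ge0$ if

$$g(\mathbf z)>g(\mathbf x)-\alpha\Vert\mathbf z-\mathbf x\Vert_1$$

for every $\mathbf z\in F\setminus Q$ at distance 1 from $Q$.

LEMMA 4.2. *Let $(\mathbf x,Q)$ be a trap of slope $\alpha$ whose longest side has $\rho\ge2$ points. By estimating at most $2\rho^{d-1}+1$ solutions to precision $\eta$, one can find a trap $(\mathbf x',Q')$ of slope $\alpha+48\eta/\rho$. Here $g(\mathbf x')\le g(\mathbf x)$, and $Q'$ is obtained from $Q$ by shortening that side to at most $2\rho/3$ points.*

PROOF. Number the cross sections of $Q$ along that side $1,\dots,\rho$, and let $p=\lceil\rho/3\rceil$. Estimate $\mathbf x$ and all solutions of $F$ in sections $p$ and $\rho+1-p$. The *candidates* are $\mathbf x$ and the estimated $\mathbf z$ with

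$$\hat g(\mathbf z)\le\hat g(\mathbf x)-\alpha\Vert\mathbf z-\mathbf x\Vert_1-2\eta.$$

Let $\mathbf x'$ be a candidate with the smallest estimate. Then $g(\mathbf x')\le g(\mathbf x)-\alpha\Vert\mathbf x'-\mathbf x\Vert_1$. By the triangle inequality, for every $\mathbf z$,

$$g(\mathbf x)-\alpha\Vert\mathbf z-\mathbf x\Vert_1\ge g(\mathbf x')-\alpha\Vert\mathbf z-\mathbf x'\Vert_1.\tag{6}$$

By symmetry, suppose that $\mathbf x'$ lies in a section numbered at most $(\rho+1)/2$. Let $Q'$ consist of sections $1,\dots,\rho-p$. Consider $\mathbf z\in F\setminus Q'$ at distance 1 from $Q'$. If $\mathbf z\notin Q$, the required inequality follows from the old trap and (6).

Otherwise $\mathbf z$ lies in section $\rho+1-p$, so $\Vert\mathbf z-\mathbf x'\Vert_1\ge(\rho-1)/6\ge\rho/12$. If $\mathbf z$ is a candidate, then $g(\mathbf z)\ge g(\mathbf x')-2\eta$. If not, then $g(\mathbf z)>g(\mathbf x)-\alpha\Vert\mathbf z-\mathbf x\Vert_1-4\eta$. Using (6), in both cases

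$$g(\mathbf z)>g(\mathbf x')-\alpha\Vert\mathbf z-\mathbf x'\Vert_1-4\eta\ge g(\mathbf x')-(\alpha+48\eta/\rho)\Vert\mathbf z-\mathbf x'\Vert_1.\qquad\square$$

For $d\ge2$, let $r=\lceil n^{1/(d-1)}\rceil$, $\eta_0=\varepsilon r/16$, and

$$\eta(\rho)=\begin{cases}c_0\,\varepsilon\rho\,(\rho/r)^{1/4},&d\ge4,\\ c_0\,\varepsilon\rho/\log n,&d=2,3.\end{cases}$$

**The Equal-Allocation Algorithm**

*Step* 1. Estimate $\mathbf x_0$ and all feasible $\mathbf z$ with $\Vert\mathbf z-\mathbf x_0\Vert_\infty=r$ to precision $\eta_0$.

*Step* 2. If some such $\mathbf z$ has $\hat g(\mathbf z)\le\hat g(\mathbf x_0)-6\eta_0$, let $(F,\mathbf y)$ be the output of Flood$(\mathbf z,\eta_0)$. Otherwise let $F=\Theta$ and $\mathbf y=\mathbf x_0$.

*Step* 3. Start with $\mathbf y$, the box $Q=\{\mathbf z:\Vert\mathbf z-\mathbf y\Vert_\infty<r\}$ and slope $\varepsilon/2$. Apply Lemma 4.2 repeatedly, with precision $\eta(\rho)$, until the box is a single solution. Report that solution.

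THEOREM 4.3. *For every $\delta_0>0$,*

$$T_{\rm eq}\le\begin{cases}C\left(n+n^{(d-3)/(d-1)}\kappa^2\right)\log n,&d\ge4,\\ C\left(n\log n+\kappa^2\log^4n\right),&d=2,3.\end{cases}$$

PROOF. We first check that Step 3 starts with a trap. If Flood is not called, every $\mathbf z$ examined in Step 1 has $g(\mathbf z)>g(\mathbf x_0)-8\eta_0=g(\mathbf x_0)-\varepsilon r/2$, which suffices. If Flood is called, then $g\ge g(\mathbf y)-\varepsilon r/8$ on $F$ by Lemma 4.1, which also suffices. In that case Flood starts from a value at most $g(\mathbf x_0)-4\eta_0$, so $F\subset\mathcal L$.

Let $2r>\rho_1\ge\rho_2\ge\cdots$ be the successive longest sides in Step 3. They satisfy $\rho_{i+d}\le2\rho_i/3$. For small $c_0$ we therefore have $\sum_i48\eta(\rho_i)/\rho_i\le\varepsilon/2$ and $\eta_0\ge\eta(\rho_1)\ge\eta(\rho_2)\ge\cdots$. Thus Condition 1 holds, and the final slope is at most $\varepsilon$.

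Every neighbor in $F$ of the reported solution $\mathbf x$ then has value above $g(\mathbf x)-\varepsilon$. Any neighbor outside $F$ has value above $g(\mathbf y)\ge g(\mathbf x)$. Hence $\mathbf x$ is an $\varepsilon$-local minimizer.

Steps 1 and 2 estimate at most $Cn$ solutions, at a total cost of at most $Cn(1+\kappa^2/r^2)\log n$. For $d\ge4$, Step 3 costs at most

$$C\log n\sum_i\left(\rho_i^{d-1}+\kappa^2r^{1/2}\rho_i^{d-7/2}\right)\le C\left(r^{d-1}+\kappa^2r^{d-3}\right)\log n.$$

For $d=2,3$ it costs at most $C\log n\sum_i(\rho_i^{d-1}+\kappa^2\log^2n)$, and the sum has $O(\log n)$ terms. □

## 5. ESTIMATION SCHEMES WITHOUT EQUAL ALLOCATION

### 5.1 Lowering the Sample Size

*Descent* with tolerance $\varepsilon$ estimates the current solution and its neighbors to precision $\varepsilon/8$. It moves to a neighbor whose estimate is lower by at least $3\varepsilon/4$, and stops if there is none. Each move lowers $g$ by at least $\varepsilon/2$, and Descent stops only at an $\varepsilon$-local minimizer. By Lemma 4.1, Descent started from the output of Flood stays in $F$ and makes at most $4\eta/\varepsilon$ moves.

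THEOREM 5.1. *For every $d$ and every $\delta_0>0$, $T\le C(n+n^{1/3}\kappa^2)\log n$. For $d=4$, $T\le C(n+n^{1/4}\kappa^2)\log n$.*

PROOF. Let $r=\lceil n^{1/3}\rceil$. Run Descent from $\mathbf x_0$ for $8r$ moves. Unless it stops, it reaches a solution $\mathbf x$ with $g(\mathbf x)\le g(\mathbf x_0)-4\varepsilon r$. Then Flood$(\mathbf x,\varepsilon r)$ has $F\subset\mathcal L$, and Descent from its output stops within $4r$ moves. The total cost is at most $C[r(1+\kappa^2)+n(1+\kappa^2/r^2)]\log n$, which proves the first bound.

For $d=4$ we speed up both descents with random sampling, in the manner of Aldous [1983]. Let $r=\lceil n^{3/8}\rceil$, $M=(2r+1)^4$ and $\eta=\varepsilon M^{1/6}$. Given $F\subset\Theta$ and $\mathbf x\in F$, a *hop* works with tolerance $\varepsilon/2$ on the auxiliary problem

$$\tilde g(\mathbf z)=g(\mathbf z)+\tfrac\varepsilon2\Vert\mathbf z-\mathbf x\Vert_1,\qquad\mathbf z\in V=\{\mathbf z\in F:\Vert\mathbf z-\mathbf x\Vert_\infty\le r\}.$$

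It estimates $\tilde g$ to precision $\eta$ at $\mathbf x$ and at $\lceil3\sqrt M\rceil$ independent uniform draws from $V$. Let $\mu$ be the least true value of $\tilde g$ among these solutions. With probability at least $1-e^{-3}$, at most $\sqrt M$ elements of $V$ have $\tilde g<\mu$.

The hop moves to the draw with the smallest estimate if that estimate is at least $2\eta$ below the estimate at $\mathbf x$, and otherwise stays at $\mathbf x$. Its value is now at most $\min\{\tilde g(\mathbf x),\mu+4\eta\}$. It runs Descent for $\lceil36\eta/\varepsilon\rceil$ moves, which either stops or reaches a value at most $\mu-5\eta$. In the latter case it runs Flood with precision $\eta$, whose set lies in $\{\tilde g<\mu\}$, and finishes with Descent. The cost of a hop is at most $C(\sqrt M+\kappa^2M^{1/6})\log n$.

The output $\mathbf x'$ is an $(\varepsilon/2)$-local minimizer of $\tilde g$ on $V$ with $\tilde g(\mathbf x')\le g(\mathbf x)$. In particular $g(\mathbf x')\le g(\mathbf x)$. If $\Vert\mathbf x'-\mathbf x\Vert_\infty<r$, then $\mathbf x'$ is an $\varepsilon$-local minimizer of $g$ on $F$. Otherwise $g(\mathbf x')\le g(\mathbf x)-\varepsilon r/2$.

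The algorithm first hops from $\mathbf x_0$ with $F=\Theta$. If the second outcome occurs, it runs Flood$(\mathbf x',\varepsilon r/8)$ on the original problem. This yields $F\subset\mathcal L$ and $\mathbf y$ with $g\ge g(\mathbf y)-\varepsilon r/4$ on $F$. A hop from $\mathbf y$ within this $F$ must have the first outcome, and by Lemma 4.1 its output is an $\varepsilon$-local minimizer on $\Theta$.

Since $M\le Cn^{3/2}$ and $n/r^2\le n^{1/4}$, the cost is as claimed. The failure probability is at most $1/6+2e^{-3}<1/3$. □

*Remark.* The first algorithm lowers its sample size only once, when Flood begins. For $d\ge5$, this single departure from Condition 1 is enough to beat the exponent in Theorem 3.4.

### 5.2 A Limit for All Algorithms

To defeat unrestricted algorithms we widen the valley, so that following it with small samples is as expensive as following it with large ones.

THEOREM 5.2. *Let $d\ge16$, $q=\lfloor(d-1)/5\rfloor$ and $0<\delta_0\le\varepsilon n^{1/(d-1)}$. Then*

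$$T\ge c\,n^{1/3-2/(3q)}\,\kappa^2 .$$

PROOF. Let $p$ be the largest integer with $p^{3q}\le n-1$. Put $Y=\{0,\dots,p-1\}^q$, $a=|Y|$ and $s=2qp$. Regard $Y^5$ as a subset of $\mathbb Z^{d-1}$, and its elements as words with five letters in positions numbered modulo 5.

For $t=1,\dots,a$, obtain $\mathbf z_t$ from $\mathbf z_{t-1}$ by redrawing the letters in positions $2t$ and $2t+1$ independently and uniformly. Let $A_t$ be the box of $a^2$ words that agree with $\mathbf z_{t-1}$ in the other three positions. Define $g$ by (3) with $h=a$. Lemma 3.1 gives $|\mathcal L|=1+a^3\le n$, and $|g-f|\le C\varepsilon sa$ everywhere.

For $0\le j\le a-3$, let $g_j$ equal $g$ on layers up to $j$, equal $-\varepsilon(j+1)s$ on $\{j+1\}\times A_{j+1}$, and equal $f$ elsewhere. It is determined by $\mathbf z_1,\dots,\mathbf z_j$. Condition on these words and fix a solution $\mathbf x$.

- In layer $j+1$, we have $|g(\mathbf x)-g_j(\mathbf x)|\le\varepsilon s$.
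- In layer $j+2$, $\mathbf x$ lies in the valley only if it matches the two letters drawn at step $j+1$. This has probability at most $a^{-2}$.
- In a layer $t\ge j+3$, it must match two letters drawn at step $t-1$ and one drawn at step $t-2$. This has probability at most $a^{-3}$.

Thus the conditional mean of $[g(\mathbf x)-g_j(\mathbf x)]^2$ is at most $C\varepsilon^2s^2$ in layers $j+1$ and $j+2$, and at most $C\varepsilon^2s^2/a$ elsewhere.

Take an algorithm with budget $B=c_3\kappa^2a/s^2$. Its *$j$th truncation* quits without a report rather than take more than $8B/a$ observations in layers $j+1$ and $j+2$ together. When the means are $g_j$, its record is conditionally independent of the letters drawn after step $j$. It therefore reports $\mathbf x^*$ with probability at most $a^{-2}$, and (1) gives

$$\mathrm{KL}(P_{g_j}\Vert P_g)\le\frac{C\varepsilon^2s^2}{\sigma^2}\left(\frac{8B}a+\frac Ba\right)\le Cc_3 .$$

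For small $c_3$, each truncation succeeds under $g$ with probability at most $1/4$.

Each observation counts toward at most two values of $j$. So in any run fewer than $a/4$ truncations quit, and at least half of the $a-2$ truncations agree with the algorithm. The algorithm thus succeeds with probability at most $1/2$. Finally, $a/s^2\ge cn^{1/3-2/(3q)}$. □

## 6. CONSEQUENCES FOR COMPASS

COMPASS [Hong and Nelson 2006] and revised COMPASS [Hong and Nelson 2007] satisfy Condition 1 when they use the equal simulation-allocation rule. Theorem 3.4 applies to them, whatever the sequence $N_k$, if we stop them before the first iteration that would exceed the budget. It continues to apply if their sampling scheme is replaced by any other.

The problems in that theorem satisfy all five assumptions of Hong and Nelson [2007]. On such problems their measure of asymptotic efficiency for revised COMPASS equals $1/(2d+2)$ regardless of $n$, so it does not register the loss shown in Table I.

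Table I. Exponent of $n$ in the Coefficient of $\sigma^2/\varepsilon^2$, for $\delta_0\le\varepsilon n^{1/(d-1)}$

| Dimension | 2, 3 | 4 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| Equal allocation | $0$ | $1/3$ | $1/2$ | $7/9$ | $\to1$ |
| Any allocation | $0$ | $\le1/4$ | $\le1/3$ | $\le1/3$ | $\to1/3$ |

The zero entries cannot be lowered, since comparing two solutions already takes order $\sigma^2/\varepsilon^2$ observations. For $d\ge2$, equal allocation therefore loses a power of $n$ in this coefficient exactly when $d\ge4$. The loss affects the total effort once $\sigma/\varepsilon$ is well above $n^{1/(d-1)}$.

These are worst-case statements. The lower bounds do not cover larger margins, or classes of problems on which common random numbers sharply reduce the variance of differences. We have also not determined the exact exponent for unrestricted allocation in any fixed dimension $d\ge4$.
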